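# Guided Learning with Multi-Step Guides and the Uniqueness of Self-Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided learning repeatedly fits a model to a guide placed $m$ mirror descent steps ahead of its predictions. This paper determines when the method has a Lyapunov function for every model. For cross-entropy with at least three classes, small steps, and any $m\ge2$, self-distillation is the only label-independent geometry that has one. With the Euclidean geometry, deep linear networks of any width can rotate forever, and the worst-case residual motion is exactly cubic in the total step length.

## 1. Introduction

This paper studies the guided learning method (GULF) of Johnson and Zhang (2020). Given a loss and a convex function $h$, the method trains a model in stages, each with two parts:

- Starting from the current predictions, take $m$ mirror descent steps of size $\alpha$ on the loss. The result is the *guide*.
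- Refit the model to the guide in the Bregman divergence $D_h$.

Choosing the loss as $h$ gives GULF2, which for cross-entropy is iterated self-distillation (Hinton et al., 2015; Furlanello et al., 2018). Choosing $h=\frac12\|\cdot\|^2$ gives GULF1.

Johnson and Zhang prove convergence for $m=1$, and show that $m$ steps of GULF2 amount to one longer step. The guarantee of Lavington et al. (2023) for nonconvex models also uses one step in the output space. Yet the general algorithm allows any $m$, and GULF1 was tuned over $m\in\{1,2,5\}$. We ask what guided learning minimizes when the guide is more than one step ahead, and for which $h$ it minimizes anything.

We first give a necessary and sufficient condition for a Lyapunov function to exist for every model (Theorem 2.1). It extends the convergence guarantee to all $m$ in binary classification. Our main result is that, with three or more classes and small steps, the condition forces the method to be self-distillation (Theorem 2.2). GULF1 violates it at every step size permitted by the one-step theory (Proposition 2.1). We find the exact order of the resulting motion (Theorem 2.3), and exhibit non-convergence in ordinary linear networks with weight decay (Theorem 3.1).

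The closest earlier work is that of Charles and Rush (2022). They showed that a composition of gradient steps need not be a gradient field, and that this can make federated averaging circle on specially built nonconvex losses. Here the loss is the standard convex cross-entropy, and we classify the geometries in which the obstruction is absent.

**Notation.** Model outputs $f_\theta=f(\theta;x)$ lie in a Euclidean space $V$. The loss for label $y$ is $L_y$, the regularizer is $R$, and $\langle\cdot\rangle$ is the mean over the training set. We write $D_h(u,u')=h(u)-h(u')-\nabla h(u')^\top(u-u')$.

For $K$ classes we use centered logits, $V=\{u\in\mathbb R^K:\sum_ku_k=0\}$. The cross-entropy is $L_y(u)=A(u)-u_y$, where $A(u)=\log\sum_ke^{u_k}$. With $p$ the softmax of $u$, its gradient is $r_y=p-e_y$ and its Hessian is $\Sigma=\operatorname{diag}(p)-pp^\top$. On $V$ we have $0\prec\Sigma\preceq\frac12I$.

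## 2. Guided Learning with Multi-Step Guides

This section gives a general criterion and then applies it to cross-entropy. Proofs are in Appendix A.

### 2.1 Framework

Let $h$ and $L_y$ be smooth and convex, with $\nabla^2h\succ0$. We assume that the mirror step $\Phi_y$, defined by
$$\nabla h(\Phi_y(u))=\nabla h(u)-\alpha\nabla L_y(u),\tag{1}$$
exists. The guide is the $m$-fold composition $G_y=\Phi_y^m$. We call $g_y=\nabla h\circ G_y$ the *guide field*.

**Stages.** Stage $t$ reduces $Q(\cdot\mid\theta_t)$, where
$$Q(\theta\mid\theta')=\big\langle D_h(f_\theta,G_y(f_{\theta'}))\big\rangle+R(\theta).\tag{2}$$
A stage is *exact* if it returns a global minimizer. For a smooth model and regularizer, let $v(\theta')=\nabla_\theta Q(\theta\mid\theta')|_{\theta=\theta'}$, and call $\theta'$ *stationary* if $v(\theta')=0$. The smoothness and improvement assumptions of Johnson and Zhang imply
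$$Q(\theta_{t+1}\mid\theta_t)\le Q(\theta_t\mid\theta_t)-\tfrac\eta2\|v(\theta_t)\|^2.\tag{3}$$

**Safe guides.** Call the guide *safe* if, for every training set, family of models, and regularizer, some function $U$ satisfies
$$U(\theta)-U(\theta')\le Q(\theta\mid\theta')-Q(\theta'\mid\theta')\qquad\text{for all }\theta,\theta'.\tag{4}$$
Progress within any stage is then progress on one fixed objective. If $U$ is bounded below, (3) gives
$$\frac1T\sum_{t<T}\|v(\theta_t)\|^2\le\frac{2\,(U(\theta_0)-\inf U)}{\eta T}.\tag{5}$$
The one-step theory establishes (4) with $U=\alpha\langle L_y(f_\theta)\rangle+R$ when $h-\alpha L_y$ is convex.

**Theorem 2.1.** *The guide is safe if and only if every $g_y$ is the gradient of a convex function $\Psi_y$. In that case (4) holds with*
$$U(\theta)=\langle h(f_\theta)-\Psi_y(f_\theta)\rangle+R(\theta).$$
*If some $g_y$ is not a gradient at all, then there are a training set and a smooth model with one periodic parameter for which $\inf_\theta|v(\theta)|>0$, with $R=0$.*

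In the last case, no inner optimizer can approach stationarity.

**Corollary 2.1.** *Suppose that $L_y$ and $R$ are bounded below and that $h-\alpha L_y$ is convex. If $\dim V=1$, or more generally if $h$ and $L_y$ are sums of functions of single coordinates, then the guide is safe for every $m$ and $U$ is bounded below.*

Thus (5) holds for all $m$ in binary classification, under the same step-size condition as for $m=1$.

### 2.2 Algorithms for Three or More Classes

From now on the loss is cross-entropy and $h$ does not depend on the label. GULF2 belongs to this family, since $D_{L_y}=D_A$.

**Theorem 2.2.** *Let $K\ge3$ and $m\ge2$. If $h$ equals $cA$ plus an affine function, with $c>0$, then the guide is safe for all $\alpha\in(0,c)$. For every other $h$, there is $\alpha_0>0$ such that for each $\alpha\in(0,\alpha_0)$ some $g_y$ is not a gradient.*

So self-distillation is the only member of the family that can safely take several small steps. For the Euclidean geometry the steps need not be small. The one-step theory allows $\alpha\in(0,2]$, and this whole range fails.

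**Proposition 2.1.** *For GULF1 with $K\ge3$, $m\ge2$ and $\alpha\in(0,2]$, no $g_y$ is a gradient.*

### 2.3 Convergence Analysis of GULF1

We next measure how far GULF1 can remain from convergence. Let $\tau=m\alpha$ be the total step length, and let $\Delta_t^2=\langle\|f_{\theta_{t+1}}-f_{\theta_t}\|^2\rangle$.

**Theorem 2.3.** *(a) Let $\tau\le0.6$ and $R\ge0$. For any $K$, training set and smooth model, every GULF1 run satisfying (3) has*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big(\Delta_t^2+4\eta\|v(\theta_t)\|^2\Big)\le2\tau^6.$$
*(b) For each $K\ge3$ there are $c,\tau_0>0$ with the following property. Whenever $m\ge2$ and $\tau\le\tau_0$, there are a training set and a smooth model, with $R=0$ and 1-smooth stage objectives, such that $|v|\ge c\tau^3$ everywhere and $\Delta_t\ge c\tau^3$ at every exact stage.*

The worst-case residual motion is therefore of order $\tau^3$, uniformly in $m\ge2$. Dividing a given lookahead into more and finer steps does not remove it.

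## 3. Study of Linear Networks

The models behind the negative results above were built for the purpose. We now keep the architecture and the regularizer standard, and design only the data.

### 3.1 Setup

Let $K=3$ and $\omega=e^{2\pi i/3}$. Identify the input plane and $V$ with $\mathbb C$, so that class $k\in\{0,1,2\}$ has logit direction $\omega^k$.

**Model.** We take $f_\theta(x)=W_N\cdots W_1x$ and $R=\frac\lambda2\sum_l\|W_l\|_F^2$. The product $W$ is a real-linear map of $\mathbb C$, so it has a unique form $Wx=zx+\zeta\bar x$.

**Data.** Let $\Xi$ be the list consisting of $2i,-i,-i,\sqrt3,-\sqrt3$ and the three cube roots of $2i$. The training set has 24 points: the inputs of class $k$ are $\omega^k\xi$ for $\xi\in\Xi+\epsilon$.

### 3.2 Rotation

Say that a run *rotates* if, for all large $t$,
$$|z_t|=|\zeta_t|\in[c\epsilon,C\epsilon],\qquad|\arg z_t|\le C\epsilon,\qquad\arg(\zeta_{t+1}/\zeta_t)\in[c\epsilon,C\epsilon].\tag{6}$$
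The network is then close to a multiple of the projection onto a line, and that line never stops turning.

**Theorem 3.1.** *Fix $m\ge2$ and $\alpha\in(0,2]$. There are $c,C,\epsilon_0>0$ such that GULF1 behaves as follows for $0<\epsilon<\epsilon_0$.*

1. *For any depth, widths and $\lambda\ge0$, no stationary point has $\operatorname{rank}W=1$.*
2. *For $N=2$, one hidden unit and $0\le\lambda\le c\epsilon$, exact stages rotate from every initialization.*
3. *For every $N\ge3$, all hidden widths, and all $\lambda$ in a nonempty open interval, exact stages rotate from a nonempty open set of initializations.*
4. *For $N=1$, or for $N=2$ with at least two hidden units, the products $W$ produced by exact stages converge for every $\lambda\ge0$ and every initialization.*

*In a rotating run, the predicted class of every input $x\ne0$ changes infinitely often.*

The theorem covers every architecture of this type. Width prevents rotation at depth two, but not at any greater depth. Replacing $x$, $\lambda$ and $W_l$ by $sx$, $s^{2/N}\lambda$ and $s^{-1/N}W_l$ leaves a run unchanged. Hence rotation occurs, on rescaled data, for any prescribed weight decay.

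## 4. Discussion

**GULF1 and GULF2.** Johnson and Zhang found the two methods comparable in accuracy, and suggested that second-order information might contribute little. Theorem 2.2 identifies one thing it does contribute: it keeps a multi-step guide tied to an objective. Their GULF1 experiments used a single stage, so our results do not conflict with them.

**A safe Euclidean guide.** The proof of Theorem 2.1 applies to any smooth guide map. The proximal guide $\arg\min_q[\frac12\|q-u\|^2+\tau L_y(q)]$ is the gradient of a convex function of $u$ (Moreau, 1965). It is therefore safe for every $\tau$.

**Scope.** The restriction to small steps in Theorem 2.2 is necessary. If $h=\frac12\|u\|^2+\alpha_1A$ and $\alpha=\alpha_1$, the two-step guide field is a proximal map plus a constant, and the guide is safe. We have not classified label-dependent divergences. Theorem 3.1 uses weakly separated classes and does not say how often rotation occurs in practice.

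**Relation to other work.** Sufficiency in Theorem 2.1 is the argument of the concave-convex procedure (Yuille and Rangarajan, 2003). Necessity uses cyclic monotonicity, much as Rochet (1987) does in mechanism design. The idea that a curved one-parameter model can exploit an asymmetric update goes back to Tsitsiklis and Van Roy (1997). The correction term in the proof of Theorem 2.3(a) is of the kind studied by Barrett and Dherin (2021).

More recently, Shen et al. (2026) showed that several stop-gradient updates for flow maps are not gradients, yet converge in function space. Zhang and Zhang (2026) obtained instability with rebuilt targets by reordering inner steps. The obstruction in Theorems 2.1, 2.2 and 3.1(1) holds for every inner optimizer.

## 5. Conclusion

A multi-step guide has a Lyapunov function for all models exactly when its field is the gradient of a convex function. With two classes, the usual step-size condition ensures this. With more classes and small steps, only self-distillation has the property, and the Euclidean alternative can keep a linear network in motion forever.

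## A. Proofs

Auxiliary symbols are local to each proof unless stated otherwise.

### A.1 Proof of Theorem 2.1

By the definition of $D_h$,
$$Q(\theta\mid\theta')-Q(\theta'\mid\theta')=\big\langle h(f_\theta)-h(f_{\theta'})-g_y(f_{\theta'})^\top(f_\theta-f_{\theta'})\big\rangle+R(\theta)-R(\theta').$$
For any differentiable $\Psi_y$, the stated function $U$ therefore satisfies
$$\begin{aligned}U(\theta)-U(\theta')={}&Q(\theta\mid\theta')-Q(\theta'\mid\theta')-\langle D_{\Psi_y}(f_\theta,f_{\theta'})\rangle\\&+\big\langle(g_y-\nabla\Psi_y)(f_{\theta'})^\top(f_\theta-f_{\theta'})\big\rangle.\end{aligned}\tag{7}$$
This proves sufficiency.

For necessity, take any points $u_j\in V$, $j\in\mathbb Z/n$. Use $n$ inputs $x_j$ with label $y$, the $n$ models $f_k(x_j)=u_{j+k}$, and $R=0$. For every $k$,
$$Q(k+1\mid k)-Q(k\mid k)=-\frac1n\sum_jg_y(u_j)^\top(u_{j+1}-u_j).$$
Summing (4) over $k$ gives $\sum_jg_y(u_j)^\top(u_{j+1}-u_j)\le0$, which says that $g_y$ is cyclically monotone. Every cyclically monotone map is contained in the subdifferential of a closed proper convex function (Rockafellar, 1970, Theorem 24.8). Calling this function $\Psi_y$, we have
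$$g_y(u)^\top d\le\Psi_y(u+d)-\Psi_y(u)\le g_y(u+d)^\top d.$$
Continuity of $g_y$ gives $\nabla\Psi_y=g_y$.

If $g_y$ is not a gradient, its Jacobian is asymmetric somewhere. By Green's theorem, $\oint_\gamma g_y\ne0$ for some small planar circle $\gamma$, parameterized by angle. Take $n$ inputs with label $y$ and set $f_\theta(x_j)=\gamma(\theta+2\pi j/n)$. Then $v(\theta)$ is a Riemann sum for $\frac1{2\pi}\oint_\gamma(\nabla h-g_y)$, so
$$v(\theta)\to-\frac1{2\pi}\oint_\gamma g_y\qquad\text{uniformly in }\theta\text{ as }n\to\infty.\tag{8}$$
Any large $n$ gives the required model. ∎

### A.2 Proof of Corollary 2.1

It suffices to treat one coordinate. The map $\Phi=(h')^{-1}\circ(h'-\alpha L')$ is nondecreasing. Hence so is $g$, and $g=\Psi'$ with $\Psi$ convex.

The step $\Phi$ moves downhill and fixes every zero of $L'$. Being nondecreasing, it cannot cross such a zero. Thus $L'(\Phi^j(u))$ lies between $0$ and $L'(u)$. It follows that
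$$(h-\Psi)'=\alpha\sum_{j<m}L'\circ\Phi^j$$
lies between $\alpha L'$ and $m\alpha L'$. Since $L'$ changes sign at most once and $L$ is bounded below, $h-\Psi$ is bounded below. ∎

### A.3 Proof of Theorem 2.2

If $h$ is $cA$ plus an affine function, (1) gives $r_y\circ\Phi_y=(1-\alpha/c)r_y$, as Johnson and Zhang observed. So $g_y$ is a constant plus $c(1-\alpha/c)^m\nabla L_y$, and Theorem 2.1 applies.

Conversely, suppose that all $g_y$ are gradients along a sequence $\alpha\to0$. We show that $h$ has this form.

**Step 1: Commutator identities.** Use $w=\nabla h(u)$ as the coordinate, and let $\partial_a$ denote the derivative in $w$ along $a$. Put $P=(\nabla^2h)^{-1}$, which is the Hessian of the conjugate $h^*$. Adjoints and orthogonality refer to the inner product $(a,b)=a^\top Pb$, and $a\otimes b$ is the map $d\mapsto(b,d)a$. Since $du=P\,dw$, a field is a gradient in $u$ exactly when its Jacobian in $w$ is self-adjoint.

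All the fields $r_y$ have the same Jacobian $M=\Sigma P$, which is self-adjoint and positive definite. They span $V$ at each point, and
$$\sum_yp_yr_y=0,\qquad\sum_yp_y\,r_y\otimes r_y=M.$$
Set $M_a=\partial_aM$, $M_{ab}=\partial_a\partial_bM$ and $\Gamma_a=P^{-1}\partial_aP$. Then $M_ab=M_ba$, and $(\Gamma_ab,d)=D^3h^*[a,b,d]$ is symmetric in its three arguments.

Write $r=r_y$. The mirror iterates are $w_{j+1}=w_j-\alpha r(w_j)$, and Taylor's formula gives
$$r(w_j)=r-j\alpha Mr+\tbinom j2\alpha^2M^2r+\tfrac12j^2\alpha^2M_rr+O((j\alpha)^3).$$
With $\sigma_m=\sum_{j<m}j^2$, we obtain, locally uniformly,
$$g_y=w-m\alpha r+\tbinom m2\alpha^2Mr-\alpha^3\Big[\tbinom m3M^2r+\tfrac{\sigma_m}2M_rr\Big]+O((m\alpha)^4).\tag{9}$$
Integrating around closed loops and letting $\alpha\to0$ shows that each coefficient is a gradient.

The Jacobian of $Mr$ is $M_r+M^2$. Since the $r_y$ span $V$, every $M_a$ is self-adjoint. Hence $(M_ab,d)$ is also symmetric in its three arguments.

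If an operator $X$ is self-adjoint at every $w$, differentiating the symmetric matrix $PX$ gives $\partial_aX-(\partial_aX)^*=[X,\Gamma_a]$. Taking $X=M$ and then $X=M_b$, we get
$$[M,\Gamma_a]=0,\qquad[M_b,\Gamma_a]=M_{ab}-M_{ab}^*=[M_a,\Gamma_b].\tag{10}$$
Differentiating the first identity gives
$$[M_b,\Gamma_a]=-[M,\partial_b\Gamma_a].\tag{11}$$

The Jacobians of $M^2r$ and $M_rr$ are $M_{Mr}+MM_r+M^3$ and $M_{rr}+2M_rM$. Since $\sigma_m-\binom m3=\binom{m+1}3$, the cubic coefficient of (9) yields
$$[M_r,\Gamma_r]=\frac{2(m+1)}{2m-1}\,[M,M_r]\qquad\text{for each }r=r_y.\tag{12}$$

We also need an identity specific to softmax. For $d=M^{-1}r_y$ we have $\partial_dp=p-e_y$, so $\partial_d\Sigma=\Sigma-r_yr_y^\top$. Therefore
$$M_d=M-r_y\otimes r_y+M\Gamma_d\qquad\text{for }d=M^{-1}r_y.\tag{13}$$

**Step 2: $M$ commutes with every $M_d$.** Fix a point at which no two disjoint nonempty sets of classes have equal probability. Such points are dense, so by continuity it suffices to prove the claim there.

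By (10), the eigenspaces of $M$ are invariant under all $\Gamma_a$. Split them orthogonally into minimal invariant subspaces, called *blocks*. A block $E$, with eigenvalue $\lambda_E$, has three properties.

- If $a\in E$ and $b\perp E$, then $\Gamma_ab=\Gamma_ba\in E\cap E^\perp=\{0\}$.
- The common kernel of the $\Gamma_a$ in $E$ is either $E$ or $\{0\}$. In the second case call $E$ *active*.
- The compression of each $M_d$ to $E$ is scalar. Indeed, it is self-adjoint and commutes with all $\Gamma_a$ by (11), so its eigenspaces are invariant.

Let $E,F$ be blocks with $\lambda_E\ne\lambda_F$, and let $X_d:F\to E$ be the corresponding part of $M_d$. We must show that $X_d=0$ for all $d$. Suppose not. By (12), for some $\gamma\ne0$,
$$\Gamma_rX_r-X_r\Gamma_r=\gamma X_r\qquad\text{for each }r=r_y.\tag{14}$$
If neither block is active, the left side vanishes, a contradiction. So, exchanging the blocks if necessary, assume that $E$ is active.

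By the third property and the symmetry of $(M_ab,d)$, there are $e\in E$ and $f\in F$ with
$$X_a=a\otimes f\quad(a\in E),\qquad X_b=e\otimes b\quad(b\in F).$$
For $d\perp E+F$, (10) gives $\Gamma_aX_d=0$ for all $a\in E$, so $X_d=0$. For $a\in E$ and $b\in F$, (10) gives $-(\Gamma_ea)\otimes b=a\otimes\Gamma_fb$. Hence, for some scalar $\chi$, we have $\Gamma_e=\chi I$ on $E$ and $\Gamma_f=-\chi I$ on $F$.

If $r$ has components $a\in E$ and $b\in F$, then $X_r=a\otimes f+e\otimes b$, and
$$\big(e,(\Gamma_rX_r-X_r\Gamma_r)f\big)=\chi(a,X_rf)+\chi(e,X_rb)=\chi\|X_r\|_{\rm HS}^2.$$
Average (14) with weights $p_y$. The right side is linear in $r_y$ and averages to zero, so $\chi\sum_yp_y\|X_{r_y}\|_{\rm HS}^2=0$. Thus $\chi=0$, and $e=0$ because $E$ is active. Consequently $f\ne0$ and $\Gamma_f=0$.

Let $a_y$ be the component of $r_y$ in $E$. Now (14) reads $\Gamma_{a_y}a_y=\gamma a_y$. For every $d$ it follows that
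$$\lambda_E\operatorname{tr}(\Gamma_d|_E)=\sum_yp_y(\Gamma_da_y,a_y)=\gamma\sum_yp_y(d,a_y)=0.$$
Compressing (13) to $E$ gives $\Gamma_{a_y}=a_y\otimes a_y-\phi_yI$ on $E$, for some scalars $\phi_y$. With $n=\dim E$, the zero trace gives $(a_y,a_y)=n\phi_y$. If $a_y\ne0$, the equation $\Gamma_{a_y}a_y=\gamma a_y$ gives $(n-1)\phi_y=\gamma$. So all such $y$ share one value $\phi_y=\phi>0$.

For nonzero $a_y,a_z$, the symmetry $\Gamma_{a_y}a_z=\Gamma_{a_z}a_y$ becomes
$$\big((a_y,a_z)+\phi\big)(a_y-a_z)=0.$$
Thus distinct nonzero values have inner product $-\phi$. For $a_y\ne0$, let $\pi_y=\sum_{z:a_z=a_y}p_z$ and $\pi=\sum_{z:a_z\ne0}p_z$. Then
$$0=\sum_zp_z(a_y,a_z)=\phi\big((n+1)\pi_y-\pi\big).$$
The $a_y$ span $E$ and have mean zero, so they take at least two distinct nonzero values. The corresponding disjoint sets of classes both have probability $\pi/(n+1)$. This contradicts the choice of the point.

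**Step 3: $M$ is a constant scalar.** This step uses only $[M,M_d]=0$. Choose a ball on which the number of distinct eigenvalues of $M$ attains its global maximum. The spectral projections are smooth there. Let $\Pi$ be one of them.

Since $M_d$ commutes with $\Pi$, differentiating $[M,\Pi]=0$ shows that $\partial_d\Pi$ commutes with $M$, and hence with $\Pi$. Differentiating $\Pi^2=\Pi$ then gives $(I-2\Pi)\partial_d\Pi=0$. So $\Pi$ is a constant matrix on the ball.

Self-adjointness of $\Pi M$ says that $\Pi\Sigma$ is a symmetric matrix. We have
$$\Sigma=\sum_{j<k}p_jp_k(e_j-e_k)(e_j-e_k)^\top.$$
The functions $p_jp_k$ are, up to a common factor, distinct exponentials on $V$, so they are linearly independent on any open set. Hence each $\Pi(e_j-e_k)(e_j-e_k)^\top$ is symmetric, and each $e_j-e_k$ is an eigenvector of $\Pi$. The relations $(e_j-e_k)+(e_k-e_l)=e_j-e_l$ force all their eigenvalues to agree. Thus $\Pi=I$.

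By maximality, $M=\mu I$ everywhere, for a positive function $\mu$. The identity $M_ab=M_ba$ becomes $(\partial_a\mu)b=(\partial_b\mu)a$. Since $\dim V\ge2$, $\mu$ is constant. Therefore $\nabla^2h=\mu^{-1}\nabla^2A$ on $V$. ∎

### A.4 Proof of Proposition 2.1

Here $g_y=G_y$. Let $\chi=\sqrt{K/(K-1)}$, and let $\hat e=\chi(e_y-\mathbf 1/K)$, a unit vector. Write $u=a\hat e+b$ with $b\perp\hat e$. On the axis $b=0$, let $p(a)$ be the probability of $y$ and $q(a)$ that of each other class. Direct differentiation gives
$$L_y=\ell(a)+\tfrac12q(a)\|b\|^2+O(\|b\|^3),\qquad\ell'<0,\quad\ell''=Kpq,\quad q'=-\chi pq.$$
So one step maps $(a,b)$ to
$$\Big(a-\alpha\ell'(a)+\tfrac12\alpha\chi pq\|b\|^2+O(\|b\|^3),\ \ (1-\alpha q)b+O(\|b\|^2)\Big).$$
The $m$-fold composition has the same form:
$$G_y(a,b)=\Big(a_m(a)+\tfrac12\psi(a)\|b\|^2+O(\|b\|^3),\ \ \beta(a)b+O(\|b\|^2)\Big).$$
For a unit vector $d\perp\hat e$, the curl in the plane $(\hat e,d)$ at the point $\delta d$ is $\Omega\delta+O(\delta^2)$, where $\Omega=\beta'(0)-\psi(0)$. We show that $\Omega>0$.

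Let $p_j,q_j$ be the probabilities along the orbit of $0$. Then $p_0=1/K$, and $p_j$ increases strictly. With indices in $\{0,\dots,m-1\}$, put
$$s_j=1-\alpha q_j,\qquad l_j=1-\alpha Kp_jq_j,\qquad\rho_j=l_j/s_j.$$
Since $q_j\le1/3$ and $Kp_jq_j\le3/8$, these numbers are positive. Moreover $\rho_0=1$, and $\rho_j<1$ for $j\ge1$.

Set $\beta_j=\prod_{i<j}s_i$ and $w_j=\alpha\chi p_jq_j\beta_j/s_j>0$. The chain rule gives
$$\beta'(0)=\sum_j\alpha\chi p_jq_j\frac{\beta_m}{s_j}\prod_{i<j}l_i,\qquad\psi(0)=\sum_j\alpha\chi p_jq_j\beta_j^2\prod_{i>j}l_i.$$
Hence
$$\Omega=\beta_m\sum_jw_jd_j,\qquad d_j=\prod_{i<j}\rho_i-\prod_{i>j}\rho_i.$$
The sequence $d_j$ is nonincreasing, with $d_{m-1}\le0$, and $d_0>0$ because $m\ge2$. Telescoping gives $\sum_j(1-\rho_j)d_j=0$. Also $1-\rho_j=\mu_jw_j$, where
$$\mu_j=\frac{K-1/p_j}{\chi\beta_j}$$
increases strictly from $\mu_0=0$. If $k\ge1$ is the first index with $d_k\le0$, then
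$$\mu_k\sum_jw_jd_j=\sum_j(\mu_k-\mu_j)w_jd_j>0,$$
since all terms are nonnegative and the first is positive. ∎

### A.5 Proof of Theorem 2.3

**(a)** Write $r=r_y$. We have $\|r\|\le\sqrt2$ and $\|\Sigma\|\le\frac12$. For a unit vector $a$, the quantity $D^3L_y[a,a,a]$ is the third central moment of a variable with range at most $\sqrt2$ and variance at most $\frac12$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, so $\|D^3L_y\|\le1/\sqrt2$.

For $u_j=\Phi_y^j(u)$, these bounds give in turn
$$\|u_j-u\|\le\sqrt2j\alpha,\qquad\|u_j-u+j\alpha r\|\le\tfrac{\sqrt2}4j^2\alpha^2,\qquad\|r(u_j)-r+j\alpha\Sigma r\|\le j^2\alpha^2.$$
Summing over $j<m$ yields $\|G_y-\nabla\Psi_y\|\le\tau^3/3$, where
$$\Psi_y=\tfrac12\|u\|^2-\tau L_y+\tfrac12\tbinom m2\alpha^2\|r\|^2.$$
Also $\nabla^2\Psi_y\succeq(1-\tau/2-\tau^2/2)I\succeq\frac12I$. By (7) and (3),
$$\begin{aligned}U(\theta_{t+1})-U(\theta_t)&\le-\tfrac\eta2\|v(\theta_t)\|^2-\tfrac14\Delta_t^2+\tfrac13\tau^3\Delta_t\\&\le-\tfrac\eta2\|v(\theta_t)\|^2-\tfrac18\Delta_t^2+\tfrac29\tau^6.\end{aligned}$$
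Since $U$ is bounded below, summing over $t$ proves (a).

**(b)** For GULF1 we have $M=\Sigma$. The remainder in (9) is $O(\tau^4)$ uniformly in $m$, because $r$ and its first three derivatives are bounded. Both $\Sigma r$ and $M_rr+2\Sigma^2r=\nabla(r^\top\Sigma r)$ are gradients. So, on any fixed circle $\gamma$,
$$\oint_\gamma G_y=\tbinom{m+1}3\alpha^3\oint_\gamma\Sigma^2r_y+O(\tau^4).$$
If every $\Sigma^2r_y$ were a gradient, its Jacobian, computed in A.3, would give $[M,M_d]=0$ for all $d$. Step 3 of that proof would then make $\Sigma$ constant, which is false. Hence we can fix $y$ and a circle $\gamma$, with center $u_0$ and radius $\varrho\le1$, on which the last integral is nonzero.

Since $\binom{m+1}3\ge m^3/8$, the model in (8) has $|v|\ge c\tau^3$ for small $\tau$ and large $n$. In this model the vectors $f_\theta(x_j)-u_0$ have length $\varrho$ and sum to zero. Therefore
$$Q(\theta\mid\theta')=\text{const}-\big\langle(f_\theta-u_0)^\top(G_y(f_{\theta'})-G_y(u_0))\big\rangle=\text{const}-a\cos(\theta-\theta_*).$$
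Here $0\le a\le\varrho^2$, because $G_y$ is 1-Lipschitz. So the stage objective is 1-smooth. An exact stage moves from $\theta'$ to $\theta_*$, and moves each output by at least $\varrho|\sin(\theta'-\theta_*)|\ge|v(\theta')|$. ∎

### A.6 Proof of Theorem 3.1

Constants depend only on $m$ and $\alpha$. Identify $W$ with $(z,\zeta)$ and put $|W|^2=|z|^2+|\zeta|^2=\frac12\|W\|_F^2$. The singular values of $W$ are $s_1=|z|+|\zeta|$ and $s_2=\big||z|-|\zeta|\big|$. When $W$ has rank at most one, write $\varrho=|z|=|\zeta|$.

Averaging over $\xi\in\Xi+\epsilon$ gives
$$\langle\xi\rangle=\epsilon,\qquad\langle\xi^2\rangle=\epsilon^2,\qquad\langle\xi^3\rangle=\epsilon^3,\qquad\nu:=\langle|\xi|^2\xi\rangle=\tfrac34i+O(\epsilon).$$
Let $\sigma^2=\langle|\xi|^2\rangle$.

**Step 1: The stage objective.** Over the training set $\langle x^2\rangle=0$. So, if the current product is $W$, the stage objective at a parameter with product $W'$ is $\frac{\sigma^2}2|W'-B(W)|^2+R$ plus a constant. Here
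$$B(W)=(Z,Y)=\sigma^{-2}\big(\langle G_y(Wx)\bar x\rangle,\ \langle G_y(Wx)x\rangle\big)$$
is the least-squares linear fit to the guide.

By symmetry, $G_k(u)=\omega^kG_0(\omega^{-k}u)$ and $G_0(\bar u)=\overline{G_0(u)}$. Hence the expansion
$$G_0(u)=c_0+\kappa u+\kappa'\bar u+c_1u^2+c_2|u|^2+c_3\bar u^2+O(|u|^3)$$
has real coefficients. In the notation of A.4, $c_0=a_m(0)>0$ and $\kappa=\frac12(\prod_jl_j+\prod_js_j)\in(0,1)$. The curl of $G_0$ is $2\operatorname{Im}\partial_uG_0$, so $2c_1-c_2=\Omega/2>0$.

Substituting $x=\omega^k\xi$, we find
$$\sigma^2Z=\big\langle G_0(z\xi+\omega^k\zeta\bar\xi)\,\bar\xi\big\rangle,\qquad\sigma^2Y=\big\langle\omega^{-k}G_0(z\xi+\omega^k\zeta\bar\xi)\,\xi\big\rangle.$$
In the second expression, averaging over $k$ keeps only the terms of $G_0$ proportional to $\omega^k$:
$$\sigma^2Y=\kappa\sigma^2\zeta+(2c_1z\nu+c_2\bar z\bar\nu)\zeta+c_3\epsilon^3\bar\zeta^2+O(|W|^3).$$
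Put $b=c_0\epsilon/\sigma^2$. Then $B(0)=(b,0)$, and for $|W|=O(\epsilon)$,
$$Z=b+\kappa z+O(\epsilon^2),\qquad Y=\kappa\zeta+O(\epsilon^2).\tag{15}$$
If in addition $W$ has rank one, then
$$\operatorname{Im}(Y/\zeta)=\frac{3\Omega}{8\sigma^2}\operatorname{Re}z+O(\epsilon\varrho).\tag{16}$$

**Step 2: Confinement.** The Jacobian of $G_y$ is a product of matrices $I-\alpha\Sigma$. Its norm is at most $1$ everywhere, and is uniformly below $1$ on the unit disc. Integrating along rays gives
$$|G_y(u)-G_y(0)|\le|u|\big(1-\delta_0/\max(1,|u|)\big)$$
for some $\delta_0>0$. The inputs are bounded and least-squares fitting is an orthogonal projection. So, for some $\delta\in(0,1)$,
$$|B(W)|\le|W|-\delta\min(|W|,1)+b.$$
Let $C_0=2/\delta$ and $\mathcal B=\{|W|\le C_0b\}$. For small $\epsilon$, the map $B$ sends $\mathcal B$ into itself, and $|B(W)|\le|W|-b$ outside it.

At a critical point of the stage objective we have $|W'|\le|B(W)|$, since otherwise shrinking one layer gives a descent direction. Thus all stationary points lie in $\mathcal B$, and every exact run enters $\mathcal B$ and stays there.

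**Step 3: Part 1.** Rotating the input of the first layer and the output of the last preserves $R$ and changes the phases of $z$ and $\zeta$ independently. Stationarity therefore requires $\operatorname{Im}(Z\bar z)=\operatorname{Im}(Y\bar\zeta)=0$. At rank one, the first equation and (15) give $|\operatorname{Im}z|=O(\epsilon\varrho)$, so $|\operatorname{Re}z|\ge\varrho/2$. Then (16) contradicts the second equation.

**Step 4: Exact stages and part 4.** If all hidden widths are at least $\operatorname{rank}W'$, the minimum of $\sum_l\|W_l\|_F^2$ over factorizations of $W'$ is $N\sum_is_i(W')^{2/N}$ (see Dai et al., 2021).

Let $\beta_1=|Z|+|Y|$ and $\beta_2=\big||Z|-|Y|\big|$. By von Neumann's trace inequality, the next singular values minimize
$$\sum_{i=1,2}\Big[\tfrac12(s_i-\beta_i)^2+\Lambda s_i^{2/N}\Big],\qquad\Lambda=N\lambda/\sigma^2,\tag{17}$$
with $s_2=0$ imposed if some width is one. The penalty and the rank do not depend on phases. Hence the next $z$ and $\zeta$ are nonnegative multiples of $Z$ and $Y$ whenever the latter are nonzero.

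In part 4 there is no rank constraint and the penalty is convex. The stage map is then $B$ followed by a proximal map. For small $\epsilon$, all training outputs of $W\in\mathcal B$ lie in the unit disc, so $B$ is a contraction on $\mathcal B$. Proximal maps are nonexpansive, and part 4 follows.

**Step 5: An invariant region.** We show that in parts 2 and 3 the run eventually stays in
$$\mathcal R=\{W\in\mathcal B:\ \operatorname{rank}W=1,\ \varrho\ge b/8,\ \operatorname{Re}z>0\}.$$

*Part 2.* Let $\lambda\le c_0\epsilon/4$, so that $\Lambda\le b/2$. By (17), $2\varrho_{t+1}=(\beta_1-\Lambda)_+$. In $\mathcal B$, (15) gives $\beta_1\ge b-O(\epsilon^2)$. Thus $\varrho_t\ge b/8$ for all large $t$.

While $\kappa\operatorname{Re}z_t\le-b/2$, we have $|b+\kappa z_t|\le\kappa\varrho_t$, and so $\varrho_{t+1}\le\kappa\varrho_t+O(\epsilon^2)$. This cannot continue forever, since $\varrho_t\ge b/8$. Once $\kappa\operatorname{Re}z_t>-b/2$, (15) makes $\operatorname{Re}z$ positive at every later stage.

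*Part 3.* Let $q=2/N\le2/3$. Consider minimizing $\frac12(s-\beta)^2+\Lambda s^q$ over $s\ge0$, and set $\beta_*=\min_{s>0}(s/2+\Lambda s^{q-1})$. If $\beta<\beta_*$, the only minimizer is $0$. If $\beta>\beta_*$, every minimizer is positive and satisfies
$$\beta=s+q\Lambda s^{q-1},\qquad\Lambda s^{q-1}\le\beta-s/2.$$
These relations give $s\ge\frac{1-q}{1-q/2}\beta\ge\beta/2$.

The threshold $\beta_*$ is a positive multiple of $\Lambda^{1/(2-q)}$. So there is an open interval of $\lambda$ on which
$$(1+\kappa/16)b<\beta_*<(1+\kappa/8)b.$$
For $W\in\mathcal R$ with $\varrho\ge b/4$, (15) gives
$$\beta_1\ge(1+\kappa/4)b-O(\epsilon^2),\qquad\beta_2\le b+O(\epsilon^2).$$
Hence
$$\beta_2<\beta_*<\beta_1,\qquad\operatorname{Re}Z>0.\tag{18}$$
Conversely, any $W\in\mathcal B$ satisfying (18) is followed by a point of $\mathcal R$ with $\varrho\ge\beta_1/4\ge b/4$. So (18) persists. Together with $|W|<C_0b$, it defines an open set of initial parameters. This set contains the factorizations of $z=\zeta=b/4$.

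**Step 6: Rotation.** In $\mathcal R$, (15) gives
$$|\tan\arg z_{t+1}|\le\frac{\kappa|\operatorname{Im}z_t|+O(\epsilon^2)}{b/2+\kappa\operatorname{Re}z_t}\le\frac{C_0}{C_0+1/2}\,|\tan\arg z_t|+O(\epsilon).$$
So eventually $\arg z_t=O(\epsilon)$ and $\operatorname{Re}z_t\ge b/16$. By (15) and (16),
$$\arg(\zeta_{t+1}/\zeta_t)=\arg(Y/\zeta_t)\in[c\epsilon,C\epsilon].$$
This proves (6), and hence parts 2 and 3.

Finally, write $z_t=\varrho_te^{i\psi_t}$, $\zeta_t=\varrho_te^{i\phi_t}$ and $x=|x|e^{i\vartheta}$. The output at stage $t$ is
$$2\varrho_t|x|\cos\Big(\frac{\phi_t-\psi_t}2-\vartheta\Big)\,e^{i(\phi_t+\psi_t)/2}.$$
Here $\psi_t=O(\epsilon)$, while $\phi_t\to\infty$ in steps of size $O(\epsilon)$. So the output direction comes within $O(\epsilon)$ of every point of the half circle centered at $\vartheta$, infinitely often. The three decision sectors each have angle $2\pi/3$, so this half circle contains arcs of length $\pi/6$ in two different sectors. For small $\epsilon$, both classes are predicted infinitely often. ∎
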